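\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\begin{document}

\title{A Short Proof that Suffix Averaging is Optimal\\ for Strongly Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a non-smooth strongly convex problem, the average of $T$ iterates of stochastic gradient descent (SGD) can have error of order $\log(T)/T$. Rakhlin, Shamir and Sridharan proved this, and showed that averaging only the last $\alpha T$ iterates gives the optimal $\Ocal(1/T)$ rate. Their proof of the latter theorem rests on a separate inductive estimate of the distance to the optimum, and a later, shorter analysis avoids this estimate by changing the algorithm. We prove the original theorem without it. The whole argument is to start the classical telescoping sum at the last iterate before the suffix whose expected error is small. It needs no induction, weights or auxiliary lemmas, and it improves the bound by a factor of at least $4$. We also give short proofs, with stronger conclusions, of the accompanying lower bound and of the high-probability version.
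\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a convex function $F$ by repeatedly stepping against an unbiased estimate of a subgradient. When $F$ is $\lambda$-strongly convex and the step sizes are $1/\lambda t$, the textbook analysis takes a few lines. One writes an inequality for a single step, sums it over the $T$ rounds, and finds that the average iterate has error $\Ocal(\log(T)/T)$ \cite{HAK07}.

The optimal rate for these problems is $\Ocal(1/T)$, and it was first attained by algorithms which run in epochs \cite{HK11,JN10}. Rakhlin, Shamir and Sridharan \cite{RSS12} then showed that plain SGD attains it too, provided that only the last $\alpha T$ iterates are averaged. This is their Theorem 5, the result to which their title refers. Its proof has three stages. The first bounds the initial distance to the optimum in terms of the gradients. The second derives a recursion for the expected squared distance and solves it by induction, with the first rounds treated separately. The third sums the single-step inequality over the suffix, and applies the distance estimate to each term that fails to cancel.

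It is natural to ask whether removing the logarithm requires this much more than the textbook argument. Lacoste-Julien, Schmidt and Bach \cite{LSB12} obtained an $\Ocal(1/T)$ rate from one weighted sum, but for a different algorithm, with step sizes $2/\lambda(t+1)$ and linearly growing averaging weights. For other step sizes and weights their sum does not telescope, and they refer the reader back to the distance estimate of \cite{RSS12}.

Here we leave the algorithm and the assumptions as they are, and make the following contributions:
\begin{itemize}
\item Our main contribution is a proof of the suffix averaging theorem from one unweighted telescoping sum (\secref{sec:suffix}). Call a round \emph{good} if its expected error is at most the amount that the textbook analysis allots to it. Right after a good round, strong convexity makes it cheap to start the sum. Rounds which are not good use up their allotment, so they can be dropped from the sum at no cost. We therefore start after the last good round preceding the suffix.
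\item We give a shorter proof of the other principal result of \cite{RSS12}, the $\Omega(\log(T)/T)$ lower bound for standard averaging with an interior optimum (their Theorem 4). The leading constant improves from $3/16$ to $1$ (\secref{sec:lower}).
\item We show that the two inequalities behind the main proof, together with Hoeffding's lemma, give an $\Ocal(\log(1/\delta)/T)$ bound with probability $1-\delta$ and small explicit constants (\secref{sec:highprob}).
\end{itemize}

As for related work, the two inequalities we start from are standard \cite{HAK07,NJLS09,LSB12}, and the distance estimate already appears in \cite{NJLS09}. Shamir and Zhang \cite{SZ13} sharpened the dependence on small $\alpha$, using both that estimate and the theorem of \cite{RSS12} as ingredients. De Feo \cite{dF26} recently streamlined their last-iterate analysis. That proof subtracts the same allotment from each round as we do and needs no distance estimate, but it yields a $\log(T)/T$ rate. Restarting an analysis at an iterate with small expected error is a device used for last-iterate bounds in \cite{JNN19,BCCP26}, and separating the iterates inside a sublevel set from those outside it is classical for the subgradient method \cite{Shor85}. We are not aware of an earlier use of these ideas to prove the suffix averaging theorem. The high-probability rate is due to Harvey, Liaw, Plan and Randhawa \cite{HLPR19}, and only the derivation and the constants are ours.

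\section{Preliminaries}\label{sec:prelim}

We keep the setting and notation of \cite{RSS12}. Vectors are in bold, $w_{t,i}$ is coordinate $i$ of $\bw_t$, and $\mathbf{1}_A$ is the indicator of an event $A$. The domain $\Wcal$ is a closed convex subset of a Hilbert space, $\Pi_{\Wcal}$ is the projection onto it, and $F$ is a convex function on $\Wcal$ with minimizer $\bw^*$.

The function $F$ is \emph{$\lambda$-strongly convex}, for some $\lambda>0$, if
\begin{equation}\label{eq:strconvex}
F(\bw')\geq F(\bw)+\inner{\bg,\bw'-\bw}+\frac{\lambda}{2}\norm{\bw'-\bw}^2
\end{equation}
whenever $\bw,\bw'\in\Wcal$ and $\bg$ is a subgradient of $F$ at $\bw$. Since $\mathbf{0}$ is a subgradient at $\bw^*$ relative to $\Wcal$, a special case\footnote{The convention on subgradients at the boundary is immaterial. Suppose \eqref{eq:strconvex} is known for just one subgradient at each point. Applying it from $(1-\tau)\bw^*+\tau\bw$ to both endpoints gives $F(\bw^*)\leq(1-\tau)F(\bw^*)+\tau F(\bw)-\frac{\lambda}{2}\tau(1-\tau)\norm{\bw-\bw^*}^2$. Rearranging, dividing by $\tau$ and letting $\tau\to0$ gives \eqref{eq:growth}.} is
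\begin{equation}\label{eq:growth}
F(\bw)-F(\bw^*)\geq\frac{\lambda}{2}\norm{\bw-\bw^*}^2\qquad\text{for all }\bw\in\Wcal.
\end{equation}

SGD starts at any fixed $\bw_1\in\Wcal$. In round $t$ it receives a random vector $\hat{\bg}_t$ whose conditional mean $\bg_t$, given the earlier rounds, is a subgradient of $F$ at $\bw_t$. It then sets
\[
\bw_{t+1}=\Pi_{\Wcal}(\bw_t-\eta_t\hat{\bg}_t).
\]
We write $\E_t$ for expectation conditioned on the rounds before $t$. The \emph{standard average} and the \emph{$\alpha$-suffix average} are
\[
\bar{\bw}_T=\frac{1}{T}\sum_{t=1}^{T}\bw_t
\qquad\text{and}\qquad
\bar{\bw}^{\alpha}_T=\frac{1}{\alpha T}\sum_{t=k+1}^{T}\bw_t,
\]
where $\alpha\in(0,1)$ and $k=(1-\alpha)T$ is an integer. Our upper bounds assume that $\E[\norm{\hat{\bg}_t}^2]\leq G^2$ for all $t$. In particular, every iterate is then square integrable.

The main theorem is proved in full in \secref{sec:suffix}, which does not depend on \secref{sec:lower}. The other two proofs are in \appref{app:proofs}.

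\section{Standard Averaging on Non-Smooth Functions}\label{sec:lower}

We first recall why the averaging step has to be modified. The example of \cite{RSS12} is the $1$-strongly convex function
\[
F(\bw)=\frac12\norm{\bw}^2+\max\{w_1,-7w_1\}
\]
on $\Wcal=[-1,1]^d$, with minimizer $\bw^*=\mathbf{0}$. The gradient estimates are
\[
\hat{\bg}_t=\bw_t+\begin{cases}(Z_t,0,\ldots,0)&w_{t,1}\geq0\\(-7,0,\ldots,0)&w_{t,1}<0,\end{cases}
\]
where the $Z_t$ are independent and uniform on $[-1,3]$.

\begin{theorem}\label{thm:lower}
Run SGD on this problem with $\eta_t=c/t$, $c>0$, from a point with $w_{1,1}\geq0$. Let $T_0=\max\{2,6c+1\}$. Then for every $T\geq T_0$,
\[
\E[F(\bar{\bw}_T)-F(\bw^*)]~\geq~\frac{c}{T}\sum_{t=\lceil T_0\rceil}^{T}\frac1t-\frac{T_0}{T}.
\]
\end{theorem}
This implies Theorem 4 of \cite{RSS12}, where the sum starts at $T_0+2$ and has an extra factor of $3/16$.

The intuition comes from \cite{RSS12}: whenever the first coordinate is negative, the next step throws it well above zero. We use this by transferring three step sizes to each negative value from its successor. The total is essentially unchanged, and now every term has conditional mean at least about one step size. This single computation replaces the original classification and counting of rounds.

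\section{Recovering the $\Ocal(1/T)$ Rate from the Last Good Round}\label{sec:suffix}

We come to the main theorem, which says that discarding a constant fraction of the iterates removes the logarithm.

\begin{theorem}\label{thm:suffix}
Let $F$ be $\lambda$-strongly convex, let $\E[\norm{\hat{\bg}_t}^2]\leq G^2$ for all $t$, and run SGD with $\eta_t=1/\lambda t$. Then for every $T$ and every $\alpha\in(0,1)$ such that $\alpha T$ is an integer,
\[
\E[F(\bar{\bw}^{\alpha}_T)-F(\bw^*)]~\leq~\frac{1+\log\left(\frac{1}{1-\alpha}\right)}{2\alpha}\,\frac{G^2}{\lambda T}.
\]
\end{theorem}
Theorem 5 of \cite{RSS12} is the same statement with the larger coefficient $(2+2.5\log(\frac{1}{1-\alpha}))/\alpha$. The first paragraph of the proof is the textbook single-step inequality, and the second is all that we add to it.

\begin{proof}
Let $\Delta_t=F(\bw_t)-F(\bw^*)$, $A_t=\frac{\lambda(t-1)}{2}\norm{\bw_t-\bw^*}^2$ and $\xi_t=\inner{\bg_t-\hat{\bg}_t,\bw_t-\bw^*}$. Projection does not increase the distance to $\bw^*$, so expanding the square and then using \eqref{eq:strconvex} gives
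\begin{equation}\label{eq:step}
A_{t+1}~\leq~\frac{\lambda t}{2}\norm{\bw_t-\bw^*}^2-\inner{\hat{\bg}_t,\bw_t-\bw^*}+\frac{\norm{\hat{\bg}_t}^2}{2\lambda t}
~\leq~A_t-\Delta_t+\xi_t+\frac{\norm{\hat{\bg}_t}^2}{2\lambda t}.
\end{equation}
Put $e_t=\E[\Delta_t]$, $a_t=\E[A_t]$ and $B=G^2/2\lambda$. Since $\E[\xi_t]=0$, \eqref{eq:step} and \eqref{eq:growth} yield
\begin{equation}\label{eq:two}
e_t-\frac{B}{t}~\leq~a_t-a_{t+1}
\qquad\text{and}\qquad
0~\leq~a_t~\leq~(t-1)e_t.
\end{equation}

Call round $t$ \emph{good} if $e_t\leq B/t$. Round $1$ is good because $a_1=0$. Let $s$ be the last good round among $1,\ldots,k$. The terms $e_t-B/t$ with $s<t\leq k$ are positive, so \eqref{eq:two} and $0\leq e_s\leq B/s$ give
\begin{equation}\label{eq:key}
\sum_{t=k+1}^{T}\left(e_t-\frac Bt\right)
~\leq~\sum_{t=s+1}^{T}\left(e_t-\frac Bt\right)
~\leq~a_{s+1}
~\leq~a_s+\frac Bs
~\leq~(s-1)\frac Bs+\frac Bs~=~B.
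\end{equation}
By convexity, $\alpha T\,\E[F(\bar{\bw}^{\alpha}_T)-F(\bw^*)]\leq\sum_{t=k+1}^{T}e_t\leq B(1+\log(T/k))$, and $T/k=1/(1-\alpha)$.
\end{proof}

The round $s$ is defined through expectations. It is thus a fixed number, so no stopping-time argument is involved, and the algorithm does not need to know it. Of the three stages in \cite{RSS12}, the initial distance bound (their Lemma 2) and the induction (their Lemma 1) are no longer needed, and the sum in the third stage has no leftover terms. \eqref{eq:growth} is used at the single round $s$.

Two other known results can be read off from \eqref{eq:key}. First, the distance estimate is now a consequence. Taking $k=T$ and keeping the term $-a_{T+1}$ of the telescoping sum, we get $a_{T+1}\leq B$, that is,
\[
\E[\norm{\bw_{T+1}-\bw^*}^2]~\leq~\frac{G^2}{\lambda^2T}.
\]
Second, let $0=q_0\leq q_1\leq\ldots\leq q_T$ be any nondecreasing weights. Multiply \eqref{eq:key} by $q_{k+1}-q_k$ and sum over $k=0,\ldots,T-1$, noting that for $k=0$ its left side is at most $a_1=0$. This gives
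\[
\sum_{t=1}^{T}q_te_t~\leq~B\left(q_T+\sum_{t=1}^{T}\frac{q_t}{t}\right).
\]
For $q_t=t$, the weighted average of the iterates therefore has expected error at most $2G^2/(\lambda(T+1))$. This is the guarantee of \cite{LSB12}, with the same constant, for the standard step sizes.

\section{High-Probability Bounds}\label{sec:highprob}

For almost surely bounded gradient estimates, \cite{RSS12} outlined a bound of order $\log(\log(T)/\delta)/T$ for suffix averaging. The $\log\log(T)$ term was removed in \cite{HLPR19}, by way of a recursion for the moment generating function of the squared distance. A parallel result for weighted averaging uses a generalization of Freedman's inequality \cite{HLR19}. Neither tool is needed for the following bound.

\begin{proposition}\label{prop:highprob}
In the setting of \thmref{thm:suffix}, suppose that $\norm{\hat{\bg}_t}\leq G$ almost surely for all $t$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
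\[
F(\bar{\bw}^{\alpha}_T)-F(\bw^*)~\leq~\frac{2+\log\left(\frac{1}{1-\alpha}\right)+4\log\left(\frac1\delta\right)}{\alpha}\,\frac{G^2}{\lambda T}.
\]
\end{proposition}
Along a single run, the last good round would be random. We avoid this by averaging over all starting rounds $1,\ldots,k$, which amounts to a weighted sum of \eqref{eq:step} in the spirit of \cite{LSB12}. The weights are chosen so that half of each error $\Delta_t$ is left over to absorb the noise $\xi_t$. Controlling the noise by the error in this way goes back at least to Kakade and Tewari \cite{KT08}, and weighted exponential moment bounds for SGD are developed in \cite{LNNEN23}.

\section{Discussion}

We have seen that the inequality behind the classical $\Ocal(\log(T)/T)$ guarantee also gives the optimal rate for suffix averaging, once its sum is started at the right round. The only other input is the growth of $F$ around its minimizer, applied once.

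The argument has limits. As $\alpha\to0$, our coefficient grows like $1/\alpha$, as does that of \cite{RSS12}. Reducing this to $\log(1/\alpha)$ takes the additional technique of \cite{SZ13}, in which the iterates are compared with one another, and that logarithm is necessary \cite{HLPR19}. Also, \propref{prop:highprob} concerns a fixed $T$, and we have not reproved the distance bound of \cite[Proposition 1]{RSS12}, which holds for all rounds simultaneously. Finally, we do not know the exact worst-case coefficient in \thmref{thm:suffix} for a given $\alpha$. Finding it would give a principled way to choose the averaging window.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of \thmref{thm:lower}}

Write $x_t=w_{t,1}$ and $m=\lceil T_0\rceil\geq2$. Since $F(\bw)-F(\bw^*)\geq w_1$ on $\Wcal$, it suffices to show that $\sum_{t=1}^{T}\E[x_t]\geq\sum_{t=m}^{T}\eta_t-T_0$. The first coordinate evolves as
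\[
x_{t+1}=\Pi_{[-1,1]}\left((1-\eta_t)x_t+\eta_t\cdot\begin{cases}-Z_t&x_t\geq0\\7&x_t<0\end{cases}\right).
\]
Define the transfers $b_1=0$ and $b_t=3\eta_{t-1}\mathbf{1}_{x_t<0}$ for $t\geq2$.

We first check by induction\footnote{This corresponds to Lemma 4 of \cite{RSS12}, which states $x_t\geq-\eta_{t-1}$. The factor $3$ is needed, because the update subtracts $\eta_tZ_t$ and $Z_t$ can be as large as $3$.} that $x_t+b_t\geq0$ for all $t$, the case $t=1$ being assumed. If $x_t\geq0$, then $x_{t+1}\geq-3\eta_t$. This follows from $Z_t\leq3$ when $\eta_t\leq1$, and from $x_{t+1}\geq-1$ otherwise. If $x_t<0$, then $t\geq2$ and $(1-\eta_t)x_t\geq x_t\geq-3\eta_{t-1}$. Since $\eta_{t-1}\leq2\eta_t$, we get
\begin{equation}\label{eq:bounce}
x_{t+1}~\geq~\min\{1,\,7\eta_t-3\eta_{t-1}\}~>~0.
\end{equation}

Next, let $t\geq m$, so that $\eta_t\leq\eta_{t-1}\leq1/6$. We claim that
\begin{equation}\label{eq:drift}
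\E_t[x_{t+1}+b_{t+1}]-b_t~\geq~\eta_t-6(\eta_{t-1}-\eta_t).
\end{equation}
If $x_t<0$, this follows from \eqref{eq:bounce}, as $7\eta_t-3\eta_{t-1}\leq4\eta_t<1$. If $x_t\geq0$, then $b_t=0$, and the point to be projected is uniform on $[\ell,\ell+4\eta_t]$, where $\ell=(1-\eta_t)x_t-3\eta_t\geq-3\eta_t$. This interval lies in $[-1,1]$, so the projection does nothing. Hence $x_{t+1}$ has conditional mean $\ell+2\eta_t$, and is negative with conditional probability at least $-\ell/(4\eta_t)$. The left side of \eqref{eq:drift} is then at least
\[
\ell+2\eta_t-\frac{3\ell}{4}~=~2\eta_t+\frac{\ell}{4}~\geq~\eta_t,
\]
which proves the claim.

Take expectations in \eqref{eq:drift} and sum over $t=m,\ldots,T-1$. Using $b_T\leq3\eta_{T-1}$ and $6\eta_{m-1}\leq1$, we obtain
\[
\sum_{t=m+1}^{T}\E[x_t]
~\geq~\E[b_m]-\E[b_T]+\sum_{t=m}^{T-1}\eta_t-6\eta_{m-1}+6\eta_{T-1}
~\geq~\E[b_m]+\sum_{t=m}^{T}\eta_t-1.
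\]
It remains to add the first $m$ iterates. We have $x_1\geq0$ and $x_m+b_m\geq0$, and each of the other $m-2$ is at least $-1$. Therefore
\[
\sum_{t=1}^{T}\E[x_t]~\geq~\sum_{t=m}^{T}\eta_t-(m-1)~\geq~\sum_{t=m}^{T}\eta_t-T_0,
\]
as required. \qed

\subsection{Proof of \propref{prop:highprob}}

We use the notation of the proof of \thmref{thm:suffix}, and the weights $p_t=\sqrt{\min\{t,k\}/k}$ for $t\geq0$. They equal $1$ for $t\geq k$, and satisfy
\[
(t-1)(p_t-p_{t-1})=\frac{t-1}{\sqrt{k}\,(\sqrt t+\sqrt{t-1})}\leq\frac{p_t}{2}\quad(1\leq t\leq k),
\qquad\quad
\sum_{t=1}^{T}\frac{p_t}{t}\leq2+\log\left(\frac Tk\right).
\]
By \eqref{eq:growth} we have $0\leq A_t\leq(t-1)\Delta_t$, so summation by parts gives
\[
\sum_{t=1}^{T}p_t(A_t-A_{t+1})~\leq~\sum_{t=1}^{k}(p_t-p_{t-1})A_t~\leq~\frac12\sum_{t=1}^{k}p_t\Delta_t.
\]
Multiplying \eqref{eq:step} by $p_t$, summing over $t=1,\ldots,T$ and rearranging, we get that almost surely
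\begin{equation}\label{eq:pathwise}
\frac12\sum_{t=k+1}^{T}\Delta_t~\leq~B\left(2+\log\left(\frac Tk\right)\right)+M,
\qquad\text{where}\quad
M=\sum_{t=1}^{T}p_t\left(\xi_t-\frac{\Delta_t}{2}\right).
\end{equation}

Hoeffding's lemma \cite{Hoeffding63} states that a mean-zero random variable $X$ with values in an interval of length $L$ satisfies $\E[\exp(\theta X)]\leq\exp(\theta^2L^2/8)$ for all real $\theta$. Given the earlier rounds, $\Delta_t$ is fixed, and $\xi_t$ has mean zero and lies in an interval of length $L=2G\norm{\bw_t-\bw^*}$. By \eqref{eq:growth}, $L^2\leq16B\Delta_t$. Taking $\theta=p_t/(4B)$ and using $0\leq p_t\leq1$, we find
\[
\E_t\left[\exp\left(\frac{p_t}{4B}\left(\xi_t-\frac{\Delta_t}{2}\right)\right)\right]
~\leq~\exp\left(\frac{(p_t^2-p_t)\Delta_t}{8B}\right)~\leq~1.
\]
(We may assume $B>0$, since otherwise $M\leq0$ and \eqref{eq:pathwise} already gives the result.) By the tower rule, $\E[\exp(M/(4B))]\leq1$. Markov's inequality then shows that $M\leq4B\log(1/\delta)$ with probability at least $1-\delta$. On this event, convexity and \eqref{eq:pathwise} give
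\[
\alpha T\left(F(\bar{\bw}^{\alpha}_T)-F(\bw^*)\right)~\leq~\sum_{t=k+1}^{T}\Delta_t~\leq~2B\left(2+\log\left(\frac{1}{1-\alpha}\right)+4\log\left(\frac1\delta\right)\right).
\]
Since $2B=G^2/\lambda$, this is the stated bound. \qed

\end{document}
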